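# The Decidability Frontier of Lifted Mutual Exclusion Invariants in Quantifier-Free Temporal Planning Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing techniques for finding lifted mutual exclusion invariants in temporal planning rely on sufficient conditions. We study the exact problem: does each instantiation of a template that starts with at most one true atom keep this property, whatever the objects and the rest of the initial state? We consider typed, quantifier-free, non-numeric domains with unconstrained durations.

We prove that the problem is undecidable for every template with a counted argument, such as "a robot is in at most one place", even when all conditions are positive and are checked at the start of actions. This remains so with fixed durations, discrete time and no self-overlap.

We then locate the boundary. With at-start conditions only, the problem is decidable if each relation has at most one argument of a counted sort. Over-all conditions make this case undecidable again. For non-trivial templates without a counted argument, the problem is EXPSPACE-complete with at-start conditions, Ackermann-complete when over-all conditions are added, and undecidable with at-end conditions. Finally, it is decidable for every template when the number of concurrent actions is bounded.

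## 1. Introduction

This paper determines when lifted mutual exclusion invariants of quantifier-free temporal domains can be recognised exactly. Such an invariant says, for example, that for each robot r at most one atom `robot-at(r,x)` is true. It is a property of the domain, and must hold for all sets of objects and all initial states that satisfy it.

For instantaneous actions, the exact test is a one-step check, because every state that satisfies the property is a possible initial state. Durative actions break this argument. Consider an action that requires a robot to be at x when it starts and asserts the same atom when it ends. It is harmless on its own, but it puts the robot in two places if the robot moves in between. Whether that can happen depends on the rest of the domain.

Bernardini, Fagnani and Smith (2017), BFS below, give sufficient conditions that exclude such intertwinements. When none applies, their procedure answers "possibly not invariant". We ask whether this third answer can be eliminated.

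Hardness results for plan existence do not settle the question. Here the initial state is arbitrary, so any atom that seems to record a computation may have been true from the beginning. The only things that an initial state cannot contain are a second template atom and a running action. We show that these two restrictions suffice to build an unbounded, trustworthy memory. Our decision procedures exploit the cases in which they do not.

### 1.1. Motivations

Invariants are used to replace sets of propositions by multi-valued state variables, so each missed invariant can enlarge the encoding. BFS also propose their synthesis as a debugging tool. For that use, an inconclusive answer leaves the modeller unable to tell a faulty domain from a weak test. Both applications call for a complete method, or for an account of where none exists.

### 1.2. Contributions of the paper

All results concern typed, quantifier-free, non-numeric domains. Durations are unconstrained, as in the analysis of BFS, unless stated otherwise.

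On the negative side:

- Invariance is undecidable for every template with a counted argument, with positive at-start conditions only. All durations can be fixed. The domains are safe in the sense of BFS, and only one schema fails to be strongly safe.
- At-end conditions make invariance undecidable for every non-trivial template.

On the positive side:

- Without counted arguments and at-end conditions, invariance is decidable, and we determine its complexity.
- With at-start conditions only, it is decidable if each relation has at most one argument of a counted sort. Actions may have any number of parameters and may overlap without bound.
- With a bound on concurrency, it is decidable for all templates and all kinds of conditions.

### 1.3. Organisation of the paper

Sections 2 and 3 define the problem and state the classification. Section 4 embeds computations in a domain, and Section 5 derives the undecidability results. Sections 6 and 7 present the decision procedures. Sections 8 and 9 discuss related and future work. Appendix A contains the technical proofs.

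## 2. Canonical Form of Planning Domains

### 2.1. Schemas and executions

We use a typed version of the canonical form of PDDL2.1 (Fox and Long, 2003) adopted by BFS. A *domain* has finitely many sorts, relations with sorted arguments, and action schemas with sorted parameters. A problem supplies finite, disjoint sets of objects for the sorts. Schemas contain no constants, quantifiers, conditional effects or numeric fluents. As in BFS, groundings are injective. We write m for the largest number of parameters of a schema.

An *instantaneous action* has positive and negative conditions, and disjoint sets of add and delete effects. A *durative action* consists of two instantaneous actions, its *start* and its *end*, and a set of *over-all* conditions. The conditions of a stand-alone instantaneous action count as at-start conditions.

Instantaneous actions, starts and ends are called *events*. Two events *interfere* if one adds or deletes an atom in a condition of the other, or if one adds an atom that the other deletes.

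**Definition 1 (Execution).** A *configuration* (s, R) consists of a state s and a multiset R of running ground durative actions. A *happening* at (s, R) is a finite multiset of pairwise non-interfering events whose conditions hold in s and whose ends belong to distinct members of R. It leads to (s′, R′), where s′ results from applying all effects, and R′ from removing the ended actions and adding the started ones. The over-all conditions of R′ must hold in s′.

An *execution* is a finite sequence of happenings from a configuration (s₀, ∅). It is a *plan* if nothing is running at its end.

Without over-all conditions, every happening can be replaced by its events taken one at a time.

### 2.2. Running example: the Floortile domain

In Floortile, robots move between tiles and paint them. The sorts are robot, tile and colour. Actions modify `robot-at(r,x)`, `clear(x)`, `painted(x,c)` and `robot-has(r,c)`. Static relations describe the adjacency of tiles. There are no at-end conditions, and each over-all condition concerns either adjacency or a colour.

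## 3. Templates and the Invariance Problem

**Definition 2 (Template).** A *template* T is a set of distinct relations, its *components*. They share k *fixed* arguments, and each has at most one further argument, which is *counted*. The sorts of the counted arguments are the *value sorts*.

A *key* γ assigns distinct objects to the fixed arguments. The set γ(T) contains the atoms of the components with these fixed arguments. The *weight* of γ in a state is the number of true atoms in γ(T). The template is *non-trivial* if it has a counted argument or at least two components.

**Definition 3 (Invariant).** A *violation* of T is an execution, over any set of objects, in which some key has weight at most 1 initially and at least 2 later. The template is an *invariant* of the domain if it has no violation.

**Definition 4 (Monadic domain).** A domain is *monadic* for T if each relation has at most one argument of a value sort.

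**Theorem 5 (Classification).** Fix a non-trivial template T. Deciding whether T is an invariant of a given domain has the following status. The columns list the conditions allowed.

| | at start | at start, over all | at start, at end |
|---|---|---|---|
| No counted argument | EXPSPACE-complete | Ackermann-complete | undecidable |
| Counted argument, monadic domains | decidable | undecidable | undecidable |
| Counted argument, all domains | undecidable | undecidable | undecidable |

The second row assumes that no fixed argument has a value sort, since otherwise no domain is monadic. All lower bounds hold with positive conditions only.

The theorem collects Proposition 9 and Theorems 11, 12, 13, 16 and 20.

**Remark 6.** BFS assume that all keys have weight at most 1 initially, and they consider only the states of valid plans. Definition 3 treats each key on its own and includes unfinished executions, which a planner meets during search. Our lower bounds hold under both conventions: the violations that we construct start with all other keys at weight 0 and extend to plans. Remark 21 treats the upper bounds.

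## 4. Machines inside a Domain

Throughout Sections 4 and 5, conditions are positive. Each schema has k parameters for a key, and all its atoms carry these parameters, which we omit. Actions with different keys touch disjoint atoms, so it suffices to consider one key. An atom with no further argument is a *flag*.

If T has a counted component, we write it as at(·) and put p = at(x) and p′ = at(y), where x and y are parameters. Otherwise p and p′ are two components of T.

**Definition 7 (Machine).** A *machine* M is a set of schemas with prescribed initial values for its flags. It has a set Q of *control flags*, including q₀ and q_h, of which only q₀ is initially true.

Some schemas are *steps*. A step, or its start if it is durative, requires and deletes one control flag other than q_h and adds a different one. It may also require at(x). It may further *move*, that is, require and delete at(x) and add at(y). No other condition or effect mentions Q or T.

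The machine *halts* if some execution, from a state with the prescribed flags and weight at most 1, reaches a state containing q_h and an instance of p.

Definition 3 does not let us prescribe flags, so we need a device that certifies that they have been initialised. The domain D(M) is obtained by adding flags *fresh* and B, making every schema of M delete *fresh* at its start, and adding the following schemas.

| Schema | Requires at start | Effects at start | Effect at end |
|---|---|---|---|
| toss₀, toss₁ | B | delete B | add B |
| init | fresh | delete fresh; add B; give the flags of M their prescribed values | (instantaneous) |
| open | q_h, B, p | delete B, fresh and all of Q ∖ {q_h} | add p |
| slip | q_h, B, p | delete B, fresh, p; add p′ | (instantaneous) |

Think of B as a ball in a juggler's hand. Its *credit* is the number of running tosses, plus 1 if B is true. An event that requires and deletes B interferes with every other event that touches B. Hence tosses never increase the credit, and every other event that requires and deletes B lowers it by one.

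An initial state provides at most one credit, whereas a violation needs two. The second can only come from init.

**Lemma 8.** T is an invariant of D(M) if and only if M does not halt.

Using running actions as the units of a counter gives our first lower bounds.

**Proposition 9.** For every non-trivial T, invariance is EXPSPACE-hard with positive at-start conditions, and Ackermann-hard if positive over-all conditions are also allowed.

## 5. Conditions for Undecidability

### 5.1. Certifying objects

Suppose that T has a counted argument. The true atom at(x) then acts as a *register* holding the object x. A step that moves to an object y cannot trust the atoms of y, which may come from the initial state. We therefore give each object its own ball.

A *register program* is a machine in which every step requires at(x) for the current content x. It has schemas toss₀(x) and toss₁(x), which treat ball(x) as the earlier tosses treat B and do not consult the register. A *take* step requires and deletes ball(x), and a *give* step adds it. There is a relation new(·), which nothing adds. The remaining unary relations of the program are called *marks*.

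Moves are of two kinds:

- A *creation* requires and deletes new(y), and deletes all marks of y except those that it sets. It is followed by give, give.
- A *visit* is followed by take, take, give, give.

No other step touches a ball. The first step is a creation that uses no atom of the old content other than at(x), and q₀ is never entered again. An object is *genuine* once it has been created.

**Lemma 10.** In a halting execution of a register program, every visit goes to a genuine object. Conversely, tosses of duration 3 can be scheduled at integer times, without self-overlap, so that the takes following every visit to a genuine object succeed.

We may thus reason as if visits ranged over genuine objects only, and the marks of these objects are trustworthy. For a mark μ, the instruction *goto μ* either requires μ(x) and stays, or visits an object y with μ(y). A move *transfers* μ if it deletes μ(x) and adds μ(y).

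### 5.2. At-start conditions

We now simulate a two-counter machine, whose halting problem is undecidable (Minsky, 1967). The program builds a list o₀, …, o_n of genuine objects such that, for i ≠ j,

link(o_i, o_j) holds if and only if j = i − 1. (∗)

A new object may come with arbitrary links to older ones, so the program must erase them.

It first creates o₀ with the marks *zero*, *top*, c₁ and c₂. It then repeats the following routine any number of times.

1. Goto top and add cur(x). Create an object with the mark *next*.
2. Goto cur. Visit y with next(y), deleting link(x,y) and link(y,x).
3. Goto cur. Either require zero(x), delete cur(x) and continue at 4, or visit y with link(x,y), transferring cur, and return to 2.
4. Goto top. Visit y with next(y), deleting next(y), adding link(y,x) and transferring top.

Finally, it runs the counter machine. Each instruction on counter c begins with goto c. An increment visits y with link(y,x), and a decrement visits y with link(x,y); both transfer c. A zero test requires zero(x). The program enters q_h when the counter machine halts.

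**Theorem 11.** Let T have a counted argument. From a two-counter machine one can construct a domain with positive at-start conditions only such that:

1. if the counter machine does not halt, T is an invariant;
2. if it halts, T is violated by a plan with integer time stamps in which every durative action lasts 3 and no ground action overlaps itself.

Undecidability therefore holds with free or fixed durations, in dense or discrete time, and with or without self-overlap.

In the terminology of BFS, every schema of this domain except open is strongly safe, with fragments that are irrelevant or balanced. The schema open is simply safe of type (b). Had it been of type (a), their results would guarantee invariance. One schema of type (b) thus takes the problem from a syntactic test to undecidability.

### 5.3. Over-all conditions

With over-all conditions, running actions can replace the binary relation. For each counter c we use marks top_c and u_c and a flag busy_c. We also use flags ok_{c,0} and ok_{c,1}, initially true, and sig_{c,0} and sig_{c,1}, initially false.

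The program first creates, for each c, an object marked top_c. Its control records the parity π of the simulated value of c.

- **Increment.** Goto top_c and perform a durative creation from x to y. Its start requires top_c(x), ok_{c,0} and ok_{c,1}, transfers top_c, and adds u_c(x) and busy_c. It requires u_c(x) and busy_c over all. Its end transfers top_c back from y to x, deletes u_c(y) and ok_{c,1−π}, and adds sig_{c,1−π}.
- **Decrement.** Require sig_{c,π} and ok_{c,1−π}, delete sig_{c,π} and add ok_{c,π}.
- **Zero test.** Require ok_{c,0} and ok_{c,1}, and delete busy_c.

The running increments form a stack, and the parity flags detect whether too many have ended.

**Theorem 12.** Let T have a counted argument and no fixed argument of a value sort. Invariance of T is undecidable for monadic domains with positive at-start and over-all conditions.

### 5.4. At-end conditions

An at-end condition can replace the register itself. Take the program of Section 5.2 over a new sort, append an idle step before halting, and remove all its literals at(·). Each step has an old content x and a new content y, which coincide if it does not move. Let the control record the parity π of the number of steps taken.

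Make every step durative, with the following additions:

- Its start requires and deletes a flag *ack*, adds rel_{1−π}(x) and deletes rel_π(y).
- Its end requires rel_π(y) and adds ack.

There are two exceptions. The flag ack is initially false, and the start of the first step adds it instead of requiring and deleting it. The final idle step is instantaneous and consists of its start alone.

**Theorem 13.** For every non-trivial T, invariance is undecidable for domains with positive at-start and at-end conditions. If no fixed argument has a value sort, the domains can be taken monadic.

## 6. Conditions for Decidability

In this section there are no at-end conditions, and no fixed argument has a value sort. All keys are alike up to renaming, so we fix one key γ.

### 6.1. Cores of action schemas

A schema is *viable* if it can be started on its own from some state, with its over-all conditions holding afterwards. Since groundings are injective, this is a simple consistency test on its literals.

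**Definition 14 (Core).** A *core* of a schema is obtained by binding some of its parameters injectively to objects of γ of the right sorts. Every remaining parameter that is not of a value sort is then erased, together with the literals in which it occurs. The *core system* consists of the cores of all viable schemas.

A schema has at most (m+1)^k cores. The next lemma shows that the erased literals carry no information about invariance.

**Lemma 15.** T has a violation if and only if some execution of the core system takes the weight of γ from at most 1 initially to at least 2.

### 6.2. Templates without a counted argument

In this case the core system is ground, although any number of copies of an action may be running. Over-all conditions can test that no copy is running. However, all copies of an action can end together, and this prevents exact counting.

**Theorem 16.** Fix a template without a counted argument. For domains without at-end conditions, invariance is decidable in Ackermannian time. If over-all conditions are also absent, it is in EXPSPACE.

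### 6.3. Monadic domains

Suppose now that the domain is monadic and that its cores have no over-all conditions. Each core atom is either *global*, mentioning only objects of γ, or *local* to one value object. The *label* of a value object records its sort and which of its local atoms are true. There are finitely many labels.

A running action is a *token* t = (a; t₁, …, t_r), where the *kind* a is a core and the t_j are distinct value objects. Copies count as distinct tokens. A configuration consists of the global atoms, a finite set of labelled objects and a multiset of tokens. It is *bad* if γ has weight at least 2.

Tokens can form arbitrary hypergraphs, and embedding is not a well-quasi-order on these: cycles of different lengths are incomparable. But an end reads nothing. One token can therefore be imitated by several, each of which delivers part of its effect.

**Definition 17 (Imitation).** We write C ≼ C′ if the global atoms agree and there are a label-preserving injection ι from the objects of C to those of C′ and pairwise disjoint non-empty sets S(t) of tokens of C′, one for each token t of C, such that:

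1. each u ∈ S(t) has the kind of t and, at every position j, either u_j = ι(t_j) or u_j is outside the image of ι;
2. for every position j, some u ∈ S(t) has u_j = ι(t_j).

**Lemma 18.** If C ≼ C′ and C can reach a bad configuration, so can C′.

**Lemma 19.** Every infinite sequence C₁, C₂, … of configurations has indices i < j with C_i ≼ C_j.

These two lemmas make a backward search terminate.

**Theorem 20.** Invariance of T is decidable for monadic domains without at-end conditions in which every over-all condition has an argument whose sort does not occur in T. In particular, it is decidable for monadic domains with at-start conditions only.

**Example 1 (Floortile domain).** Let T be `robot-at(r,x)` with the tile counted. The adjacency relations are static and occur only positively, so we may take them to be true everywhere and erase them. The resulting domain is monadic, and each remaining over-all condition mentions a colour. Theorem 20 applies to it, and continues to apply however the effects on its four modifiable relations are edited.

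**Remark 21.** Theorems 16 and 20 also hold if only plans are considered. They hold as well if all keys must initially have weight at most 1, provided that no viable schema needs two template atoms of the same key in order to start on its own. The changes to the proofs are given in Appendix A.

## 7. Bounded Concurrency

An execution is *K-bounded* if, at each happening, the actions already running, the actions being started and the instantaneous actions number at most K in total. We now allow every template and all three kinds of conditions.

**Theorem 22.** Given a domain, a template and K, it is decidable whether a K-bounded violation exists. For bounded arity and K in unary, the problem is in PSPACE. It is PSPACE-hard for K = 2 and every fixed non-trivial template.

**Corollary 23.** Let T have a counted argument, and consider domains with positive at-start conditions. No computable function of the domain bounds the concurrency, or the number of objects, needed for a violation. No sound proof system with checkable proofs establishes all true instances of invariance.

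*Proof.* A bound on concurrency would decide invariance by Theorem 22. A bound on objects would leave finitely many ground systems, each decidable as in the proof of Theorem 16. Given a complete proof system, we could enumerate proofs and violations in parallel. Each conclusion contradicts Theorem 11. ∎

## 8. Related Work

### 8.1. Invariant synthesis

Helmert (2009) and Fišer (2020) synthesise lifted mutex groups for classical domains. Rintanen (2017) reduces the synthesis of classical schematic invariants to instances with few objects. Corollary 23 rules out such a reduction for exact temporal invariance. Rintanen (2014) computes temporal invariants of ground instances.

The closest work is that of BFS, from which we take templates, weights and the canonical form. To our knowledge, the decidability of the property that their conditions approximate had not been determined.

### 8.2. Complexity of temporal planning

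Rintanen (2007) proves that temporal plan existence is EXPSPACE-complete in discrete time. In dense time, Gigante et al. (2020) show that it is PSPACE-complete without self-overlap. With self-overlap, it is EXPSPACE-complete under ε-separation and undecidable otherwise. The idea of storing information in overlapping actions comes from this line of work.

These results concern one ground instance with a given initial state. Theorem 11 applies even under the semantics for which every ground instance is decidable.

### 8.3. Infinite-state verification

Our backward searches follow the theory of well-structured transition systems (Abdulla et al., 1996; Finkel and Schnoebelen, 2001). Coverability is decidable for Petri nets whose tokens carry one datum (Lazić et al., 2008) and undecidable when they carry pairs (see Lasota, 2016). Theorem 20 allows tuples of any length, because ends are unconditional.

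The proof of Lemma 19 uses maximal disjoint families, as in the sunflower lemma of Erdős and Rado (1960). The use of fresh copies of objects in Lemma 15 and Theorem 22 is related to the amalgamation method of Bojańczyk, Segoufin and Toruńczyk (2013).

## 9. Conclusions and Future Work

For quantifier-free temporal domains, no test for lifted invariants can be sound, complete and terminating on even one template with a counted argument. The inconclusive answers of BFS are therefore unavoidable in general. With unconstrained durations, they can be eliminated in the decidable cases of Theorem 5 and under any bound on concurrency.

We have not determined the exact complexity of the decidable monadic case. Our decision procedures also ignore duration constraints: an invariant certified by Theorem 16 or 20 remains valid under such constraints, but a violation that they report may become infeasible. We have not implemented the procedures. The bounded-concurrency search appears the most suitable for use as a debugging tool.

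## Appendix A: Proofs

**Proof of Lemma 8.** Suppose that M halts. Add fresh and B to the initial state of a halting execution, and add a spare object for p′ if needed. Start toss₀, apply init, run M, start open, end the toss, apply slip and end open. Now p and p′ are both true.

Conversely, consider a violation, cut at the first state of weight at least 2. Only moves, slip and the end of open add template atoms. A move or slip requires and deletes the only true template atom, so no two of them share a happening, and each on its own leaves weight 1. Hence open is started.

The start of open interferes with the start of every step and with init, and disables them permanently. If slip never occurred, p would remain the only true template atom from then on. So both open and slip occur. Each lowers the credit of B, which is initially at most 1. Hence init occurs too.

Nothing adds fresh. Therefore init occurs once, strictly before every open, every slip and every action of M. Take the part of the execution after init and before the first open or slip, and remove the tosses of B. This is an execution of M that begins with nothing running, the prescribed flags and weight at most 1. It ends with q_h and an instance of p true. ∎

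**Proof of Proposition 9.** Consider nondeterministic programs whose counters start at zero and which use increments and blocking decrements. Reaching a control state is EXPSPACE-hard (Lipton, 1976). It is Ackermann-hard if counters can also be reset to zero (Schnoebelen, 2010).

For each counter c, use flags busy_c and sig_c, initially false.

- An increment is a durative step that adds busy_c at its start, requires it over all and adds sig_c at its end.
- A decrement is a step that requires and deletes sig_c.
- A reset is a step that deletes busy_c and sig_c.

If there are no resets, omit busy_c.

The machine can follow any run of the program by ending one increment before each decrement and all increments of c before each reset of c. For the converse, let v_c be the number of running increments of c, plus 1 if sig_c is true. Ends never raise v_c. An increment raises it by at most one. A decrement needs v_c ≥ 1 and lowers it by one. After a reset v_c = 0, because both flags are false. Thus v_c never exceeds the value of c under the same sequence of instructions, and every decrement is legal. Lemma 8 concludes the proof. ∎

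**Proof of Lemma 10.** Consider the first visit to an object y that is not genuine. No give has been applied to y, so the credit of ball(y) is at most 1. Tosses do not raise it, and the first take lowers it. The second take is never applicable, so the machine does not halt.

For the converse, start with all balls false and keep the two credits of a genuine object in two lanes. In lane 0, toss₀ starts at times congruent to 1 modulo 4 and ends at times congruent to 0. In lane 1, toss₁ starts at times congruent to 3 and ends at times congruent to 2. A ball is thrown again one time unit after it lands, before the other one lands, so no credit is lost.

A take replaces the start of a toss and vacates its lane. A give takes the place of a landing in a vacant lane. The remaining steps do not touch the balls and can be placed at any increasing integer times. ∎

**Proof of Theorem 11.** Let M be the program of Section 5.2, and consider a halting execution. By Lemma 10, all moves go to genuine objects. Each object is created at most once, and its marks are reset at that time.

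We prove (∗) by induction on the number of rounds. It is vacuous for n = 0. In a round, cur starts at o_n. When cur is at o_i, instruction 2 removes both links between o_i and the new object. By (∗), instruction 3 must then move cur to o_{i−1} if i > 0, and must exit if i = 0. So all links between the new object and the old ones are removed. Instruction 4 adds the single link that (∗) requires for o_{n+1}.

In the final phase, let counter c have value i when its mark is on o_i. By (∗), all instructions are simulated exactly, except that an increment blocks at o_n. Hence the counter machine halts. Conversely, a halting computation can be simulated by choosing n at least as large as its counter values. Lemma 8 now gives item 1.

For item 2, use the schedule of Lemma 10, and juggle B in the same way. The initial B is thrown at time 1, and init fills lane 1 at time 2. When M has halted, open replaces a throw of B at some time t, and slip replaces the throw at t + 2. The end of open at t + 3 causes the violation. Letting the remaining tosses land completes the plan. ∎

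**Proof of Theorem 12.** Consider a halting execution, so that all moves go to genuine objects. Fix a counter c.

By induction, its running increments form a chain (o₀,o₁), …, (o_{r−1},o_r) of distinct objects, and o_r is the only genuine object marked top_c. Indeed, for i < r, the end of the i-th increment deletes u_c(o_i), which the next increment needs over all. It also interferes with the end of the next increment on top_c(o_i). So only the last increment can end. Its end interferes with the start of a new one.

Let n be the simulated value and π its parity. We claim that the i-th increment of the chain uses the flags of parity i, and that one of three cases holds:

- r = n, both ok flags are true and both sig flags are false;
- r = n − 1, and exactly sig_{c,π} and ok_{c,1−π} are true among these four flags;
- r ≤ n − 2, and both ok flags are false.

An end leads from each case to the next, or stays in the last. Increments and zero tests are possible only in the first case and preserve it. A decrement is possible only in the second case and restores the first. None of these instructions can share a happening with an end of an increment of c, because that end deletes an ok flag that the instruction requires. This proves the claim.

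A decrement therefore implies n = r + 1 ≥ 1. A zero test deletes busy_c, so it implies n = r = 0. The simulation is thus faithful. Conversely, any computation is reproduced by ending the last increment just before each decrement. At the end, the remaining increments can be ended in reverse order. All relations have at most one argument of a value sort, and Lemma 8 applies. ∎

**Proof of Theorem 13.** Number the steps of a halting execution 1, …, N, and let x_i and y_i be the old and new contents of step i. Its start deletes the atom that its end requires. Only a later step of the opposite parity can restore that atom, so step i cannot end before step i + 1 has started.

Fix i ≤ N − 2. Steps 2, …, i + 2 consume ack i + 1 times. It is added once by the start of step 1 and otherwise only by ends. So at least i steps have ended before step i + 2 starts. Step i + 1 is not among them, and hence step i is. Its at-end condition can only have been restored by step i + 1, which gives x_{i+1} = y_i.

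Thus steps 1, …, N − 1, together with the tosses, form a halting execution of the original register program. Conversely, such an execution is reproduced by ending step i just after step i + 1 starts. The machine does not touch T, so p can be true throughout. The result follows from Lemma 8 and the proof of Theorem 11. The new relations have only key arguments and arguments of the new sort, which gives the last statement. ∎

**Proof of Lemma 15.** Call an object *anonymous* if it is neither in γ nor of a value sort. Call an atom anonymous if it mentions such an object. No atom of γ(T) is anonymous.

Every action that occurs in an execution has a viable schema. To see this, take the state before its start and apply the other events of that happening. By non-interference, its start is applicable there and produces the state after the happening, where its over-all conditions hold. Erasing all anonymous atoms from a violation for γ now gives the required core execution.

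Conversely, take a core execution. For each action occurrence, bind its erased parameters to new objects used nowhere else. Its anonymous atoms are then touched by no other occurrence. Make such an atom initially true exactly when it is a positive at-start condition, or a positive over-all condition that the start does not add. By viability, all anonymous at-start and over-all conditions hold when needed. There are no at-end conditions and no new interferences. We obtain an execution of the domain with the same weights for γ. ∎

**Proof of Theorem 16.** By Lemma 15, we may work with the ground core system, which has polynomial size. Regard R as a vector of multiplicities. Write (s, R) ⊑ (s, R′) if R ≤ R′ and the two vectors have the same support.

*Monotonicity.* A happening at the smaller configuration can be copied at the larger one. If it leaves no copy of an action running, we end the surplus copies as well. These extra ends duplicate an end already present and have no conditions, so they create no interference and no new effect. The resulting configurations are again related by ⊑.

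*Small predecessors.* Suppose that a happening leads from c to a configuration above (s′, R′). For each action a, reduce the number of copies that end to at most 1. Reduce the numbers that continue and that start to at most R′(a) each. No positive number becomes zero. We obtain a configuration d ⊑ c, with entries at most R′(a) + 1, that still has a successor above (s′, R′).

Now take a shortest violation c₀, …, c_N. Let d_N be c_N with its positive entries replaced by 1, and construct d_{N−1}, …, d₀ as above. The entries of d_{N−j} are at most j + 1. By monotonicity, every configuration above d_j reaches weight at least 2 within N − j happenings. Hence d_j ⊑ d_i is impossible for i < j, as it would shorten the violation.

So d_N, …, d₀ is a linearly controlled bad sequence in a disjoint union of exponentially many orders ℕ^l, with l at most the number of cores. Such sequences have Ackermannian length (Figueira et al., 2011). By monotonicity, any sequence of this form that leads back to an initial configuration yields a violation. Exhaustive search therefore decides the problem in Ackermannian time.

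Without over-all conditions, happenings can be serialised. The system is then a vector addition system with exponentially many control states, polynomially many counters and unit updates. A shortest run to a given control state has at most doubly exponential length (Rackoff, 1978; Rosier and Yen, 1986). It can be guessed in exponential space. ∎

**Proof of Lemma 18.** Serialise the execution from C. We maintain ≼ with the same injection ι.

An instantaneous action or a start is applied in C′ to the images of its objects, where the same conditions hold. A new token t receives the singleton S(t) consisting of its new copy.

The end of a token t is imitated by ending the members of S(t) one after another. They all have the global effects of t. At each ι(t_j), at least one of them has the effects of t at t_j, and the others have either the same effects or none. They do not touch other objects in the image of ι. Repeating an effect changes nothing, so ≼ is preserved.

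The weight in the imitating configuration is always at least the weight in the imitated one. ∎

**Proof of Lemma 19.** We pass to subsequences finitely often, beginning with one on which the global atoms are constant. We also introduce finitely many *names*. Each name denotes one object in every C_n, and distinct names denote distinct objects.

*Profiles.* A *slot* κ = (a, j, σ) consists of a kind a, a position j and a partial map σ from the other positions to names. The positions other than j on which σ is undefined are *open*. A token *fits* κ at y if it has kind a, has y at position j and agrees with σ.

A *profile* (λ, f) consists of a label λ and a finitely supported map f from slots to ℕ ∪ {ω}. An object y *obeys* it if y has label λ and the tokens containing y can be assigned to slots that they fit at y, with at most f(κ) tokens assigned to each κ.

If f takes only finite values, a *star* for (λ, f) consists of an object y with label λ, its *centre*, and distinct tokens, f(κ) of which are designated to fit κ at y for each κ. Its *support* consists of y and the objects at the open positions of these tokens.

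A profile (λ, f) is *abundant* if, for every finite-valued f′ ≤ f, the largest number of stars for (λ, f′) in C_n with pairwise disjoint supports tends to infinity with n. Abundance survives passing to subsequences and adding names.

*Step 1: we can arrange that every unnamed object obeys one of finitely many abundant profiles.*

Start with one profile for each label, with value ω on all slots whose map σ is empty. Every object obeys one of these.

Suppose that a current profile (λ, f) is not abundant. Choose a finite-valued f′ ≤ f and a subsequence on which the largest number of disjoint stars for (λ, f′) is bounded. In each C_n, name all objects in the supports of a largest disjoint family. Their number is bounded, so on a subsequence the same new names serve for all n. Now every star for (λ, f′) has a named object in its support.

Let y be unnamed and obey (λ, f) through some assignment. Call an assigned token *loose* if its open positions hold only unnamed objects. Some slot κ has fewer than f′(κ) loose tokens, since otherwise y would be the centre of a star with no named object in its support. Every other token assigned to κ fits a slot that extends κ by one named position.

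Hence y obeys the profile obtained from (λ, f) by giving κ the value f′(κ) − 1 and giving all these extensions of κ the value ω. Replace (λ, f) by the finitely many profiles obtained in this way, one for each κ with f′(κ) > 0.

To see that this process stops, let the *level* of a slot be the size of the domain of σ. For each level l, let α_l be the number of slots with value ω and β_l the sum of the finite values. Each replacement profile has a lexicographically smaller vector (α₀, β₀, …, α_m, β_m). This order is well-founded and each profile has finitely many replacements, so König's lemma gives termination.

*Step 2: the imitation.*

The *trace* of a token records its kind and which names occur at which positions. There are finitely many traces. By Dickson's lemma, we can assume that the number of tokens of each trace is non-decreasing in n. We can also assume that the labels of named objects are constant. Let C be the first configuration of the resulting sequence. We show that C ≼ C_n for large n.

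Let ι map named objects according to their names. For each token t of C, choose a token t⁰ of C_n with the same trace, using distinct tokens for distinct t. Let Z consist of the named objects of C_n and the objects of the tokens t⁰. Its size is bounded independently of n.

Treat the unnamed objects y of C in turn. Fix an assignment showing that y obeys an abundant profile, and let f_y count the tokens assigned to each slot. Choose in C_n a star for the label of y and f_y whose support avoids Z and all supports chosen earlier. This is possible for large n: only boundedly many objects must be avoided, and each lies in at most one support of a disjoint family.

Let ι(y) be the centre of this star. Match the tokens t containing y bijectively with the star's tokens t^y, respecting slots. Put

S(t) = {t⁰} ∪ {t^y : y is an unnamed object of t}.

These sets are disjoint. Indeed, the tokens of one star are distinct and contain its centre, which occurs in no t⁰ and in no token of another star.

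The token t⁰ agrees with ι(t) at the named positions. Its other objects are unnamed members of Z, so they lie outside the image of ι. The token t^y agrees with ι(t) at the position of y and at the positions named by its slot. Its open positions hold members of its star's support other than the centre, which also lie outside the image. Every position of t is matched by t⁰ or by some t^y. Both conditions of Definition 17 hold. ∎

**Proof of Theorem 20.** Monadicity ensures that no fixed argument has a value sort. The hypothesis on over-all conditions ensures that the cores have none. By Lemma 15, it suffices to analyse the core system, one event at a time.

Write C ≤ C′ if the global atoms agree and C is isomorphic to a part of C′, consisting of some of its objects and some of the tokens on them. We represent ≤-upward-closed sets by finite bases. Three kinds of set have computable bases.

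- The bad configurations have a basis with at most two objects and no tokens in each element.
- For each C, the set {C′ : C ≼ C′} is upward closed. To witness membership, it suffices to keep the image of ι and at most m + 1 tokens from each S(t), with their objects.
- If U is upward closed with a finite basis, so is the set Pre(U) of its one-event predecessors. A minimal predecessor needs at most m more objects and one more token than a basis element of U.

Let U initially be the set of bad configurations. While some basis element C of Pre(U) lies outside U, add {C′ : C ≼ C′} to U. No chosen configuration is ≼ a later one, so the loop stops by Lemma 19.

By Lemma 18, every member of U can reach a bad configuration. At termination U is closed under predecessors, so it contains all such configurations. A violation therefore exists exactly when some basis element of U has no tokens and has weight at most 1. ∎

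**Proof of Remark 21.** Both translations in Lemma 15 preserve plans. A core execution without over-all conditions can always be completed. With over-all conditions, record in the finite state that the weight has reached 2, and take R = ∅ as the target. This target is upward closed for ⊑, so the proof of Theorem 16 applies.

For the second variant, consider the initial state built in Lemma 15. The atoms of a key containing an anonymous object belong to a single action occurrence, so by the proviso at most one is true. The remaining keys consist of objects of γ. It suffices to require that they have weight at most 1 in the initial core configuration, a condition inherited by smaller configurations. ∎

**Proof of Theorem 22.** Fix a key γ. In a configuration of weight at most 1, call an object *held* if it is in γ, is a parameter of a running action, or occurs in the true atom of γ(T). There are at most k + Km + 1 held objects. The *view* of the configuration is its restriction to them, up to renamings that fix γ.

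We define a finite graph on views. To leave a view, add at most Km new objects. Choose arbitrary values for the atoms that mention a new object, except that such atoms of γ(T) must be false. Then apply a K-bounded happening. Accept if the weight is at least 2, and otherwise pass to the resulting view. The initial views are those with nothing running.

A K-bounded violation gives an accepting path: at each happening, take as new objects the unheld objects that it uses.

Conversely, take an accepting path and use objects never seen before at each edge. An object that ceases to be held is thus never used again. Give each atom, in the initial state, the value chosen for it when the last of its objects was introduced, or its value in the initial view. Make it false if no value was chosen. No earlier happening touches this atom, since one of its objects had not yet been used.

By induction, the actual state agrees with each extended view on its objects. All conditions of a happening, and the over-all conditions of the running actions, concern these objects. The path is therefore an execution. New objects contribute no true atoms of γ(T) to its initial state, so it is a violation.

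For bounded arity and unary K, views have polynomial size, and the graph can be searched in polynomial space. For hardness, propositional STRIPS plan existence is PSPACE-hard (Bylander, 1994). A machine with flags and instantaneous steps simulates such an instance directly, and the violation constructed in Lemma 8 is then 2-bounded. ∎
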